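\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\bm{X}}
\newcommand{\yv}{\bm{y}}
\newcommand{\rv}{\bm{r}}
\newcommand{\ev}{\bm{e}}
\newcommand{\epv}{\bm{\varepsilon}}
\newcommand{\K}{\bm{K}}
\newcommand{\fh}{\hat{f}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Changing the Kernel During Training Leads to Spatial Adaptivity\\ Only After Polynomially Many Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much kernel gradient flow can gain, on functions of spatially varying smoothness, by changing its kernel during training. We count the changes in sweeps, where a sweep is an arbitrary monotone path of the bandwidth, or of a bandwidth matrix, under a fixed window. We show that, for every design, all schedules with $J$ sweeps and polynomial training time are reproduced to polynomial accuracy by a list of $\exp(Jn^{o(1)})$ linear smoothers. On a ball of the Besov space $B^s_{p,\infty}$ with $p<2$, the best squared error attainable with $J$ sweeps is
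$n^{-2s'/(2s'+d)}J^{-2(s-s')/(2s'+d)}$, where $s'=s-d/p+d/2$, up to a factor $n^{o(1)}$ and until the minimax rate is reached. The lower bound holds even if the schedule is chosen with knowledge of the target and the noise. In particular, no way of decreasing the bandwidth improves on the exponent of a constant kernel. The upper bound is attained by decreasing the bandwidth locally, according to the training speed, and a version without tuning parameters is minimax up to logarithms. Finally, on Barron's class, where two-layer networks avoid the curse of dimensionality, every decreasing bandwidth matrix suffers from it.
\end{abstract}

\section{Introduction}
Spatial adaptivity, the ability to use a complex model where the target is rough and a simple one where it is smooth, is a basic dividing line in nonparametric regression. For univariate functions of bounded variation, the minimax squared error is of order $n^{-2/3}$, while estimators that are linear in the responses are limited to $n^{-1/2}$ \citep{donoho}. Kernel regression with a prespecified kernel is linear, and this fact underlies many separations between kernel methods and neural networks. It says nothing about a kernel that changes in response to the labels.

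Perhaps the simplest method of this kind is kernel gradient descent with decreasing bandwidth, KGD-D, due to \citet{allerbo}. It starts with a wide kernel and narrows it whenever training becomes slow. In the experiments of that paper it outperforms cross-validated kernel ridge regression. The paper also suggests two reasons to expect more from it than from a constant kernel. Through an analogy with boosting, it may give different parts of the data the complexity that each requires, and it may resemble a neural network whose tangent kernel evolves. Since the schedule depends on the labels, KGD-D is nonlinear, and the classical lower bounds rule out neither possibility.

In this paper, we settle both questions at the level of convergence rates, and we measure how much the kernel has to change before the rate improves. The unit of change is a \emph{sweep}, during which the bandwidth follows an arbitrary monotone path. An entire run of KGD-D is one sweep. Between sweeps, the bandwidth may jump and the kernel may be restricted to a new region. For functions of bounded variation, our result is that the best error attainable with $J$ sweeps is
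\[
\max\left\{(nJ)^{-1/2},\ n^{-2/3}\right\},
\]
up to a factor $n^{o(1)}$. Thus one sweep gives the rate of a constant kernel, and the minimax rate costs about $n^{1/3}$ sweeps.

The difficulty in the lower bound is that even one sweep is an infinite-dimensional control. It acts through kernel matrices that do not commute, and it may be tuned to the realized noise. For general one-parameter families of kernels, one sweep can indeed encode on the order of $n$ bits (Remark \ref{rem:bits}). We show that a sweep of the bandwidth encodes only $n^{o(1)}$.

We make three \textbf{main contributions}:
\begin{itemize}
\item We prove a \emph{compression theorem}: for every design, a list of $\exp(Jn^{o(1)})$ linear smoothers, fixed before the labels are seen, reproduces every schedule with $J$ sweeps.
\item We find the \emph{exact exponent of the error as a function of the number of sweeps} on Besov balls. The lower bound covers schedules chosen by an oracle. The upper bound comes from a \emph{local version of the speed rule} of KGD-D.
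\item We \emph{separate neural networks from kernels with a learned, time-varying bandwidth matrix} on Barron's class.
\end{itemize}
The proofs are collected in Appendix \ref{sec:proofs}.

\section{Related Work}
\textbf{Kernels that change during training}: \citet{allerbo} introduced KGD-D and gave a generalization bound, which contains a non-vanishing term and does not provide rates. Gradient flow on a neural network is kernel gradient flow with a time-varying tangent kernel \citep{jacot}, which leads to the path kernel formulas of \citet{domingos} and \citet{guo}. Recursive feature machines learn a bandwidth matrix \citep{rfm}, with recent guarantees for multi-index models \citep{zhu}. Even a low-dimensional choice of this kind can change rates: selecting a direction from the data gives univariate rates in single-index models \citep{gaiffas}. Lower bounds for linear estimators therefore do not carry over automatically.

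\textbf{Limits of linear smoothers}: The gap between linear and nonlinear estimation on Besov balls is classical \citep{donoho}. It has been used and extended to separate neural networks from fixed kernels by \citet{suzuki}, \citet{hayakawa} and \citet{parhi}. These bounds require the smoother to be independent of the labels, and we know of no earlier version for label-dependent bandwidth schedules. Our Lemma \ref{lem:list} can be viewed as a statistical counterpart of lower bounds for approximation from a list of subspaces \citep{temlyakov}. The proof of the compression theorem uses iterated-integral expansions, as in control theory \citep{fliess}, and is related in spirit to width estimates for holomorphic maps \citep{cohen}.

\textbf{Local and multiscale methods}: Locally selected bandwidths make kernel smoothers spatially adaptive \citep{lepski}, so the minimax rate itself is not new. Related constructions are Gaussian kernel regression on partitions \citep{hamm} and multiscale kernel interpolation \citep{wendland,avesani}. The speed rule is a form of the smoothed discrepancy principle \citep{celisse}. Our upper bound borrows the monotonicity of the error under such rules \citep{hanke} and the adaptive partitions of \citet{birman}. That narrow spikes make interpolation compatible with good rates was shown by \citet{chhor} and \citet{haas}.

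\section{Kernel Gradient Descent with a Limited Number of Changes}

\subsection{Notation and Assumptions}
The covariates $\X=(x_1,\dots,x_n)$ are iid on $\Omega=[0,1]^d$, with a density bounded between two positive constants. The responses are $y_i=f(x_i)+\varepsilon_i$, where $\epv\sim\mathcal N(0,I)$ is independent of $\X$. We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $\|\cdot\|_{L^2}$ for the norm of $L^2(\Omega)$, and $\|\bm v\|_{\K}^2=\bm v^\top\K\bm v$.

Fix $1\le p<2$ and $s\ge d/p$, and let $\bar s=\lfloor s\rfloor+1$. With $\omega_{\bar s}(f,t)_p$ the modulus of smoothness of order $\bar s$ in $L^p(\Omega)$, our Besov ball is
\[
\F=\left\{f:\ |f|\le1,\ \ \omega_{\bar s}(f,t)_p\le t^s\text{ for all }t>0\right\}.
\]
We define
\begin{equation}\label{eq:rate}
s'=s-\frac dp+\frac d2,\qquad \rho(n,J)=n^{-\frac{2s'}{2s'+d}}\,J^{-\frac{2(s-s')}{2s'+d}}.
\end{equation}
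Note that $d/2\le s'<s$. The value $\rho(n,1)$ is the rate of linear smoothers, and $\rho(n,n^{d/(2s+d)})=n^{-2s/(2s+d)}$ is the minimax rate. Bounded variation corresponds to $d=s=p=1$: in that case $\F$ contains a ball of functions of bounded variation, and the targets in our lower bound have uniformly bounded variation.

Throughout, $n$ is large. The constants $c,C>0$ depend only on fixed parameters, never on $n$, $J$ or $f$, and may change from line to line. With the same convention,
\[
\Lambda=(\log n)^C,\qquad \zeta_n=\exp\left(C\sqrt{\log n}\,\log\log n\right)=n^{o(1)}.
\]

\subsection{Introducing Sweeps}
Let $k(u)=\int e^{-a^2u^2/2}\,d\nu(a)$ for a probability measure $\nu$ on $(0,\infty)$. Assume that $1-k(u)\le Cu^\gamma$ and $k(u)\le Cu^{-\gamma}$ for some $\gamma>0$. This includes the Gaussian, Laplace, Mat\'ern and Cauchy kernels, and thus all kernels used by \citet{allerbo}.

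Fix any constant $A\ge2$. Let $\mathcal W$ be a set of at most $n^A$ measurable positive semi-definite (PSD) kernels $w$ with $w(x,x)\le1$, called \emph{windows}. The set may depend on $\X$, but not on $\yv$ or $f$. A \emph{schedule} consists of a training time $T\le n^A$ and kernels
\[
k_t(x,x')=w_t(x,x')\,k\left(\|\Sigma_t^{-1/2}(x-x')\|\right),\qquad 0\le t\le T,
\]
where $w_t\in\mathcal W$ and $n^{-A}I\preceq\Sigma_t\preceq n^AI$. Its output is $\fh=\fh(\cdot,T)$, where
\begin{equation}\label{eq:flow}
\partial_t\fh(x,t)=\sum_{i=1}^nk_t(x,x_i)\,r_i(t),\qquad r_i(t)=y_i-\fh(x_i,t),\qquad \fh(\cdot,0)=0.
\end{equation}
A \emph{sweep} is a time interval on which $w_t$ is constant and $\Sigma_t$ is monotone in the order $\preceq$, possibly with jumps. A schedule has at most $J$ sweeps if $[0,T]$ can be partitioned into $J$ such intervals.

KGD-D has $w_t\equiv1$ and $\Sigma_t=\sigma(t)^2I$, with $\sigma$ decreasing. Zero bandwidth corresponds to the window $1\{x=x'\}$. A final sweep with this window may last forever, since it interpolates the data without changing $\fh$ as an element of $L^2$.

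\subsection{Generalization Properties of Schedules with Few Sweeps}
\begin{thm}\label{thm:compress}
Let $1\le J\le n$ and let $\X\in\Omega^n$ be arbitrary. There is a set $\mathcal S$ of at most $\exp(J\zeta_n)$ linear maps from $\R^n$ to $L^2(\Omega)$ with the following property. For every schedule with at most $J$ sweeps, there is an $S\in\mathcal S$ such that
\[
\|\fh-S\yv\|_{L^2}\le n^{-2}\|\yv\|\qquad\text{for all }\yv\in\R^n.
\]
\end{thm}

Discretizing the schedule directly to this accuracy would take polynomially many parameters, which is too many to be useful. The proof instead uses that a small change of bandwidth is a small \emph{relative} perturbation of the kernel, up to a negligible remainder. The resulting expansion converges at a speed that does not depend on the training time.

\begin{remark}\label{rem:bits}
Analytic dependence on one parameter would not be enough. Let $\K(u)$ be block diagonal, with blocks $v_i(u)v_i(u)^\top$, where $v_i(u)=(u-i/n,\,n^{-3})^\top$ and $1\le i\le n/2$. Visit any subset of the points $u=i/n$ in increasing order, for time $n^6$ each. A visit to $i/n$ multiplies the second basis vector of block $i$ by $e^{-1}$, and moves that of any other block by at most $n^{-2}$. Hence monotone schedules produce $2^{n/2}$ in-sample smoothers at mutual distance at least $1/2$.
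\end{remark}

An \emph{oracle rule} assigns a schedule to each triple $(\X,\yv,f)$, with measurable output. This includes all data-driven rules, as well as rules that know the target and the noise.

\begin{thm}\label{thm:lower}
Let $\alpha<d/(2s+d)$ and $1\le J\le n^\alpha$. For every oracle rule with at most $J$ sweeps, there is an $f\in\F$ such that, with probability $1-o(1)$,
\[
\|\fh-f\|_{L^2}^2\ge\rho(n,J)/\zeta_n.
\]
\end{thm}

For a decreasing scalar bandwidth, the restriction on its range can be removed.

\begin{cor}\label{cor:kgdd}
Let $k_t(x,x')=k(\|x-x'\|/\sigma(t))$, where $\sigma(t)\in[0,\infty]$ is non-increasing, is chosen by an oracle rule, and is positive for a time of at most $n^A$. Then there is an $f\in\F$ such that, with probability $1-o(1)$,
\[
\|\fh-f\|_{L^2}^2\ge n^{-2s'/(2s'+d)}/\zeta_n.
\]
\end{cor}

Two consequences are worth spelling out.
\begin{itemize}
\item \emph{KGD-D is not spatially adaptive.} With minimum bandwidth zero, it keeps the speed of the training $R^2$ above a threshold $v$ as long as the bandwidth is positive, so this stage lasts at most $1/v$. Corollary \ref{cor:kgdd} thus covers every $v\ge n^{-A}$, and no other rule for decreasing the bandwidth repairs the exponent. This is compatible with the improvements observed at small sample sizes.
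\item \emph{Full adaptivity needs about one change per effective parameter.} An error of $n^{-2s/(2s+d)+o(1)}$ requires $J\ge n^{d/(2s+d)-o(1)}$, whatever the windows are.
\end{itemize}

\subsection{The KGD-L Algorithm}
The bound of Theorem \ref{thm:lower} is attained by applying the speed rule region by region. Let $m=\lceil\log n\rceil^4$. The cubes of level $j$ are the $m^{jd}$ cubes of side $m^{-j}$ that partition $\Omega$. Let $j_{\max}$ be the largest integer with $m^{(j_{\max}+1)d}\le n$. To a cube $Q$ of side $\ell$, containing $n_Q$ observations, we associate the kernel
\[
k_Q(x,x')=1_Q(x)1_Q(x')\exp\left(-\frac{\|x-x'\|^2}{2\ell^2}\right)
\]
and its kernel matrix $\K_Q$. During training with $k_Q$, the squared training error decreases at speed $2\|\rv\|_{\K_Q}^2$. For pure noise, the expected value of $\|\rv\|_{\K_Q}^2$ is $n_Q$. Algorithm \ref{alg:local} trains on a cube only while the speed is well above this level.

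\begin{algorithm}[ht]
\caption{Kernel Gradient Descent with Locally Decreasing Bandwidth, KGD-L.}\label{alg:local}
\textbf{Input:} Data $(\X,\yv)$, initial level $j_0$ (default $0$), threshold $\tau$ (default $\log^2n$).\\
\textbf{Output:} The function $\fh$.
\begin{algorithmic}[1]
\STATE Run Equation \ref{eq:flow} for time 1, using the sum of the kernels $k_Q$ of level $j_0$.
\FOR{$j=j_0+1,\dots,j_{\max}$}
\FOR{each cube $Q$ of level $j$}
\STATE Continue with the kernel $k_Q$ for as long as $\|\rv\|_{\K_Q}^2>\tau n_Q$.
\ENDFOR
\ENDFOR
\STATE Optionally, continue with zero bandwidth to interpolate the data.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
The following statements hold with probability $1-o(1)$, uniformly over $f\in\F$.
\begin{itemize}
\item[(a)] With the default inputs, KGD-L uses at most $\Lambda n^{d/(2s+d)}$ sweeps, and
\[
\|\fh-f\|_{L^2}^2\le\Lambda\,n^{-2s/(2s+d)}.
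\]
\item[(b)] Let $1\le J\le n^{d/(2s+d)}$ and $N=n\rho(n,J)$. Let $j_0$ be the largest integer with $m^{j_0d}\le N$, and let $\tau=(N/J)\log^2n$. Then KGD-L uses at most $\Lambda J$ sweeps, and
\[
\|\fh-f\|_{L^2}^2\le\Lambda\,\rho(n,J).
\]
\end{itemize}
In both cases, the time spent at positive bandwidth is at most $n+1$.
\end{thm}

KGD-L is a schedule in the above sense, with $A=2$. Theorems \ref{thm:lower} and \ref{thm:upper} therefore show that both exponents in Equation \ref{eq:rate} are exact. The algorithm in (a) uses neither $s$ nor $p$, and it is optimal, up to a factor $n^{o(1)}$, in both its error and its number of sweeps.

\section{Connection Between Changing Kernels and Neural Networks}
Barron's class consists of the functions $f(x)=\int e^{\mathrm i\omega^\top x}dF(\omega)$ with $\int(1+\|\omega\|)\,d|F|(\omega)\le1$. On this class, complexity-penalized two-layer networks attain the squared error $n^{-1/2}$, up to logarithms, in every dimension \citep{barron}. A learned bandwidth matrix can find relevant directions, so one might hope that it achieves the same.

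\begin{thm}\label{thm:barron}
Let $\alpha<d/(2d+2)$ and $1\le J\le n^\alpha$. For every oracle rule with at most $J$ sweeps, there is an $f$ in Barron's class such that, with probability $1-o(1)$,
\[
\|\fh-f\|_{L^2}^2\ge n^{-2/(d+2)}J^{-d/(d+2)}/\zeta_n.
\]
\end{thm}

With $n^{o(1)}$ sweeps, the exponent tends to zero as $d$ grows. For $d\ge3$, matching the rate $n^{-1/2}$ takes at least $n^{1/2-1/d-o(1)}$ sweeps. Hence, if gradient flow trains a network from the zero function to this accuracy in polynomial time, its tangent kernel cannot be one of the above kernels with a decreasing bandwidth or bandwidth matrix.

\section{Conclusions}
We determined the rate at which changes of the kernel improve generalization on Besov balls. A decreasing bandwidth has the exponent of a constant kernel at best, however it is chosen. Applying the speed rule locally gives the minimax exponent with essentially the fewest possible changes.

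The results concern fixed dimension, Gaussian noise and polynomial training time, and the upper and lower bounds differ by a factor $n^{o(1)}$. The upper bound uses windows. We leave open whether a translation-invariant kernel can become spatially adaptive when its bandwidth oscillates polynomially many times.

\appendix
\section{Proofs}\label{sec:proofs}
We use the following standard results.
\begin{itemize}
\item \emph{Anderson's inequality} \citep{anderson}: if $Z$ is a centered Gaussian vector, then $\Pb(\|\beta+Z\|\le t)\le\Pb(\|Z\|\le t)$ for all $\beta$ and $t$.
\item \emph{The matrix Chernoff bound} \citep{tropp}: let $Y$ be a sum of independent PSD $N\times N$ matrices of norm at most $b$. If $\E Y\succeq\mu I$, then $\Pb(\lambda_{\min}(Y)\le\mu/2)\le Ne^{-\mu/(8b)}$. If $\E Y\preceq\mu I$, then $\Pb(\lambda_{\max}(Y)\ge2\mu)\le Ne^{-\mu/(3b)}$.
\item \emph{Whitney's estimate} \citep{devore}: on the uniform partition of $\Omega$ into cubes of side $\ell$, there is a piecewise polynomial $g$ of degree less than $\bar s$ with $\|f-g\|_{L^p}\le C\omega_{\bar s}(f,\ell)_p$.
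\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:compress}]~\\
Let $A'$ be a large constant, and put
\[
\eta=n^{-A'},\qquad\delta=e^{-\sqrt{\log n}},\qquad L=\left\lceil4A'\sqrt{\log n}\right\rceil,
\]
so that $(2\sqrt\delta)^L\le\eta$. We call a quantity \emph{negligible} if it is at most $n^C\eta$, with $C$ independent of $A'$.

\emph{Step 1: Short intervals.} During a sweep, $\log\det\Sigma_t$ is monotone and has absolute value at most $dA\log n$. We can thus split $[0,T]$ into $J'\le CJ\delta^{-1}\log n$ intervals, each contained in a sweep, on which it varies by at most $\delta$. If $t,t'$ lie in one interval and $\Sigma_t\preceq\Sigma_{t'}$, then the eigenvalues of $\Sigma_t^{-1/2}\Sigma_{t'}\Sigma_t^{-1/2}$ are at least 1 and have product at most $e^\delta$. Hence $\Sigma_{t'}\preceq e^\delta\Sigma_t$.

For each interval, round the entries of one of its matrices to multiples of $n^{-A-1}$, and call the result $\bar\Sigma$. On that interval,
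\[
E_t:=\bar\Sigma^{-1/2}\Sigma_t\bar\Sigma^{-1/2}-I\quad\text{satisfies}\quad\|E_t\|\le3\delta.
\]
There are at most $n^C$ possible pairs $(w,\bar\Sigma)$.

\emph{Step 2: A common feature map.} Fix an interval and let $\mu$ be the standard Gaussian measure on $\R^d$. The characteristic function of $\mathcal N(0,(I+E_t)^{-1})$ gives
\[
k_t(x,x')=w(x,x')\iint\cos\left(a\,\omega^\top\bar\Sigma^{-1/2}(x-x')\right)\det(I+E_t)^{1/2}e^{-\omega^\top E_t\omega/2}\,d\mu(\omega)\,d\nu(a).
\]
Restrict the integral to the ball $\|\omega\|\le\log n$. This changes it by less than any fixed negative power of $n$. On the ball, $|\omega^\top E_t\omega|\le3\delta\log^2n=o(\sqrt\delta)$. Replace the exponential by the first $L$ terms of its Taylor series. The factor following the cosine then becomes $1+b_t(\omega)$, where $b_t$ is a polynomial of degree at most $2L$ with $|b_t|\le\sqrt\delta$ on the ball. The resulting kernel $\tilde k_t$ is PSD and satisfies $\sup|k_t-\tilde k_t|\le\eta$. By Lemma \ref{lem:perturb}, using $\tilde k_t$ on all intervals changes the map $\yv\mapsto\fh$ negligibly.

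Let $\phi(x)$ be the tensor product of a feature vector of $w$ at $x$ with the function
\[
(a,\omega)\mapsto\left(\cos(a\,\omega^\top\bar\Sigma^{-1/2}x),\ \sin(a\,\omega^\top\bar\Sigma^{-1/2}x)\right),\qquad\|\omega\|\le\log n,
\]
viewed in $L^2(\nu\otimes\mu;\R^2)$. Let $\mathcal H$ be the resulting Hilbert space. Then $\|\phi(x)\|\le1$ and
\[
\tilde k_t(x,x')=\langle\phi(x),(I+B_t)\phi(x')\rangle,\qquad\|B_t\|\le\sqrt\delta,
\]
where $B_t$ is multiplication by $b_t$. Both $I$ and $B_t$ lie in the space $\mathcal M$ of multiplications by polynomials of degree at most $2L$, and $\dim\mathcal M\le(2L+1)^d$.

Define $\Phi:\mathcal H\to\R^n$ by $(\Phi h)_i=\langle\phi(x_i),h\rangle$, and let $\Gamma=\Phi^*\Phi$, so that $0\preceq\Gamma\preceq nI$. Shift the interval to $[0,t_1]$ and let $\rv_0$ be the residual at its start. During the interval, the predictor increases by $\langle\phi(\cdot),W\rv_0\rangle$, where, with $z(t)=\Phi^*\rv(t)$,
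\begin{equation}\label{eq:W}
W\rv_0=\int_0^{t_1}(I+B_t)z(t)\,dt,\qquad z'=-\Gamma(I+B_t)z,\qquad z(0)=\Phi^*\rv_0.
\end{equation}
The residual is multiplied by the contraction $U=I-\Phi W$, and $\|W\|\le2n^{A+1/2}$. Let $\mathcal U$ be the set of all maps $W$ that arise in this way for the given pair $(w,\bar\Sigma)$.

\emph{Step 3: The set $\mathcal U$ is close to a space of dimension $\zeta_n$.} On $L^2([0,t_1];\mathcal H)$, define
\[
(\mathcal Bv)(t)=B_tv(t),\qquad(\mathcal Cv)(t)=\int_0^t\Gamma e^{-(t-t')\Gamma}v(t')\,dt'.
\]
On the eigenspace of $\Gamma$ with eigenvalue $\lambda$, the operator $\mathcal C$ is convolution with $\lambda e^{-\lambda t}$, whose integral is at most 1. By Young's inequality, $\|\mathcal C\|\le1$, whatever the value of $t_1$. Variation of constants in Equation \ref{eq:W} gives
\[
z=(I+\mathcal C\mathcal B)^{-1}z_0,\qquad z_0(t)=e^{-t\Gamma}\Phi^*\rv_0.
\]

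By Lemma \ref{lem:exp}, there are a space $\mathcal G$ of dimension at most $C\log^2n$ and operators $G_t\in\mathcal G$ with $\|G_t-e^{-t\Gamma}\|\le\eta$. Define $\tilde{\mathcal C}$ and $\tilde z_0$ by substituting $G_t$ for $e^{-t\Gamma}$. Then
\[
\|\tilde{\mathcal C}-\mathcal C\|\le n^{A+1}\eta,\qquad\|\tilde z_0-z_0\|\le n^{(A+1)/2}\eta\|\rv_0\|,\qquad\|z_0\|\le n^{(A+1)/2}\|\rv_0\|.
\]
In particular, $\|\tilde{\mathcal C}\mathcal B\|\le2\sqrt\delta$. The resolvent identity and the bound $(2\sqrt\delta)^L\le\eta$ now show that $W$ is at negligible distance from the map
\[
\tilde W\rv_0=\int_0^{t_1}(I+B_t)\left(\sum_{j=0}^{L-1}(-\tilde{\mathcal C}\mathcal B)^j\tilde z_0\right)(t)\,dt.
\]
The term with index $j$ is an iterated integral of products of the form
\[
M_0\,(\Gamma G^{(1)}M_1)\cdots(\Gamma G^{(j)}M_j)\,G^{(0)}\Phi^*,\qquad M_i\in\mathcal M,\quad G^{(i)}\in\mathcal G.
\]
These products are multilinear in the $M_i$ and $G^{(i)}$. Thus $\tilde W$ lies in a linear space that does not depend on the path $B_t$ or on $t_1$, and whose dimension is at most
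\[
L\,(\dim\mathcal M\cdot\dim\mathcal G)^L\le\zeta_n.
\]
By the volume bound for covering numbers in this space, $\mathcal U$ is covered by $\exp(C\zeta_n\log n)$ balls of negligible radius. After doubling the radius, we may take their centers in $\mathcal U$.

\emph{Step 4: Composition.} Indexing the intervals by $l$, the output for the kernels $\tilde k_t$ is
\[
\sum_{l=1}^{J'}\langle\phi_l(\cdot),\,W_lU_{l-1}\cdots U_1\yv\rangle.
\]
Replace each $W_l$ by a nearby center, and change $U_l$ accordingly. Both the old and the new $U_l$ are contractions, and $J'\le n^2$. By telescoping, the total change is negligible. The resulting map is specified by one pair $(w,\bar\Sigma)$ and one center per interval. The logarithm of the number of such maps is therefore at most $CJ'\zeta_n\log n$, which is at most $J\zeta_n$ after enlarging the constant in $\zeta_n$. Choosing $A'$ large enough makes the total error at most $n^{-2}$.
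\end{proof}

\begin{lemma}\label{lem:perturb}
Let $k_t$ and $\tilde k_t$, $t\le T\le n^A$, be PSD kernels bounded by 2. Assume that $|k_t(x_i,x_j)-\tilde k_t(x_i,x_j)|\le\eta$ and $\|k_t(\cdot,x_i)-\tilde k_t(\cdot,x_i)\|_{L^2}\le\eta$ for all $i,j,t$. Then the two outputs of Equation \ref{eq:flow} differ by at most $3n^{2A+2}\eta\|\yv\|$ in $L^2$.
\end{lemma}
\begin{proof}
Both residuals have norm at most $\|\yv\|$, and
$(\rv-\tilde\rv)'=-\K_t(\rv-\tilde\rv)-(\K_t-\tilde\K_t)\tilde\rv$.
Since $\K_t$ is PSD, $\|\rv-\tilde\rv\|\le nT\eta\|\yv\|$. The outputs differ by at most $\int_0^T(2\sqrt n\|\rv-\tilde\rv\|+\sqrt n\,\eta\|\tilde\rv\|)\,dt$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $0\preceq\Gamma\preceq nI$ and $\eta=n^{-A'}$. There are a linear space $\mathcal G$ of dimension at most $C\log^2n$ and a continuous path $G_t\in\mathcal G$ such that $\|G_t-e^{-t\Gamma}\|\le\eta$ for $0\le t\le n^A$.
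\end{lemma}
\begin{proof}
Cover $[0,n]$ by $[0,n^{-A}]$ and $O(\log n)$ consecutive intervals $(\lambda_0,2\lambda_0]$. Let $q=1+\lceil\log_2(1/\eta)\rceil$. On the first interval, the first $q$ Taylor terms of $\lambda\mapsto e^{-t\lambda}$ at zero have error at most $1/q!\le\eta$. On $(\lambda_0,2\lambda_0]$, the first $q$ Taylor terms at $2\lambda_0$ have error at most
\[
e^{-2t\lambda_0}\sum_{i\ge q}\frac{(t\lambda_0)^i}{i!}\le2^{-q}e^{-2t\lambda_0}\sum_{i\ge0}\frac{(2t\lambda_0)^i}{i!}\le\eta.
\]
Let $\mathcal G$ consist of all $g(\Gamma)$, where $g$ is a polynomial of degree less than $q$ on each interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]~\\
Let $\kappa=\lceil1024J\zeta_n\rceil$, with $\zeta_n$ from Theorem \ref{thm:compress}. For a small constant $c_0$, let $N$ be the largest multiple of $\kappa$ with
\[
N^{1+2s'/d}\le c_0\,n\,\kappa^{1-2/p}.
\]
The value $N=\kappa$ satisfies this inequality, since $\kappa^{(2s+d)/d}=o(n)$. Hence $N/n$ is of order $\rho(n,\kappa)\ge\rho(n,J)J/\kappa$. Moreover, $N\le\sqrt{c_0n}$, since $s'\ge d/2$.

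Take $N$ cells of the uniform partition of $\Omega$ with side $h=1/\lceil N^{1/d}\rceil$. In each, place a rescaled copy $\psi_j$ of a fixed smooth, compactly supported bump, normalized in $L^2$. By the Chernoff bound, with probability $1-o(1)$ every cell contains at most $Cn/N$ observations. The supports are disjoint and $\psi_j^2\le CN$, so on this event the matrix $\Psi=(\psi_j(x_i))$ satisfies $\|\Psi\|^2\le bn$ for a constant $b\ge1$.

Let $f_\theta$ be the random function of Lemma \ref{lem:list}. It consists of $\kappa$ bumps with coefficients $\pm a$, where $a^2=N/(n\kappa)$. Thus $|f_\theta|\le Ca\sqrt N\le C\sqrt{c_0}$, and
\[
\omega_{\bar s}(f_\theta,t)_p\le C\min\{1,(t/h)^{\bar s}\}\,aN^{1/2-1/p}\kappa^{1/p}\le Ct^s\,aN^{s'/d}\kappa^{1/p}\le C\sqrt{c_0}\,t^s.
\]
For small $c_0$, every $f_\theta$ belongs to $\F$.

Condition on an $\X$ with $\|\Psi\|^2\le bn$, and let $\mathcal S$ be the list of Theorem \ref{thm:compress}. By Lemma \ref{lem:list} and a union bound,
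\[
\min_{S\in\mathcal S}\|S\yv-f_\theta\|_{L^2}^2\ge\frac{N}{256bn},
\]
except with probability $2e^{J\zeta_n-\kappa/512}=o(1)$ over $(\theta,\epv)$. Also, $\|\yv\|\le3\sqrt n$ with probability $1-o(1)$. Whichever schedule the oracle selects, $\fh$ is then within $3n^{-3/2}$ of some $S\yv$, and so $\|\fh-f_\theta\|_{L^2}^2\ge cN/n$. The distribution of $\theta$ does not depend on $\X$. Averaging over $\theta$ therefore gives a fixed target for which this holds with probability $1-o(1)$. It remains to enlarge the constant in $\zeta_n$.
\end{proof}

\begin{lemma}\label{lem:list}
Fix $\X$. Let $\psi_1,\dots,\psi_N$ be orthonormal in $L^2(\Omega)$, and let $\Psi=(\psi_j(x_i))$ satisfy $\|\Psi\|^2\le bn$, where $b\ge1$. Split $\{1,\dots,N\}$ into $\kappa$ blocks of equal size. Independently in each block, choose one coordinate uniformly and give it the value $\pm\sqrt{N/(n\kappa)}$, with a uniform random sign. Let $\theta$ be the resulting vector, with zeros elsewhere, and put $f_\theta=\sum_j\theta_j\psi_j$ and $\yv=\Psi\theta+\epv$. Then, for every linear map $S:\R^n\to L^2(\Omega)$,
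\[
\Pb\left(\|S\yv-f_\theta\|_{L^2}^2\le\frac{N}{256bn}\right)\le2e^{-\kappa/512}.
\]
\end{lemma}
\begin{proof}
Projecting onto the span of the $\psi_j$ does not increase the error, so we may regard $S$ as an $N\times n$ matrix. Let $q$ be the number of its singular values that are at least $s_0=1/(2\sqrt{bn})$.

If $q\ge N/32$, condition on $\theta$. By Anderson's inequality, the probability is at most
\[
\Pb\left(s_0^2\chi_q^2\le\frac N{256bn}\right)\le\Pb(\chi^2_q\le q/2)\le e^{-q/16}\le e^{-\kappa/512}.
\]

If $q<N/32$, let $\Pi$ be the projection onto the corresponding left singular vectors, and let $S_2=(I-\Pi)S$, so that $\|S_2\|\le s_0$. Let $\xi$ be the vector of signs and $P$ the principal submatrix of $\Pi$ on the chosen coordinates. Then $0\preceq P\preceq I$ and $\|\Pi\theta\|^2=\|\theta\|^2\,\xi^\top P\xi/\kappa$. With $g\sim\mathcal N(0,I_\kappa)$,
\[
\E_\xi e^{\xi^\top P\xi/4}=\E_g\E_\xi e^{g^\top P^{1/2}\xi/\sqrt2}\le\E_ge^{g^\top Pg/4}=\det(I-P/2)^{-1/2}\le e^{\Tr(P)/2}.
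\]
The trace of $P$ is a sum of independent variables in $[0,1]$, with total mean $\kappa q/N\le\kappa/32$. Since $e^{x/2}\le1+x$ on $[0,1]$, we get $\E e^{\Tr(P)/2}\le e^{\kappa/32}$. Markov's inequality then gives $\|\Pi\theta\|\le\|\theta\|/2$, except with probability $e^{-\kappa/32}$.

For such a $\theta$, write $(I-\Pi)(S\yv-\theta)=\beta+S_2\epv$, where
\[
\|\beta\|=\|S_2\Psi\theta-(I-\Pi)\theta\|\ge\frac{\sqrt3-1}2\|\theta\|\ge\frac{\|\theta\|}3.
\]
The component of $S_2\epv$ along $\beta$ is centered Gaussian with variance at most $s_0^2$. Since $\|\theta\|^2=N/n$,
\[
\Pb\left(\|\beta+S_2\epv\|^2\le\frac N{36n}\right)\le\exp\left(-\frac{\|\theta\|^2}{72s_0^2}\right)\le e^{-N/18}.
\]
Adding the two exceptional probabilities completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kgdd}]~\\
Discard the final stage at zero bandwidth, which does not affect $\fh$ in $L^2$. Clip $\sigma(t)$ to $[n^{-A_1},n^{A_1}]$. The result is a schedule with one sweep, with $A$ replaced by $\max\{A,2A_1\}$.

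With probability $1-o(1)$, all covariates are at least $n^{-3}$ apart. For $\sigma\le n^{-A_1}$, the off-diagonal entries of the kernel matrix are then at most $Cn^{(3-A_1)\gamma}$. Splitting $\Omega$ at distance $\sqrt\sigma$ from $x_i$ also gives
\[
\big\|k(\|\cdot-x_i\|/\sigma)\big\|_{L^2}\le C(\sigma^{d/4}+\sigma^{\gamma/2}).
\]
For $\sigma\ge n^{A_1}$, the kernel is within $Cn^{-A_1\gamma}$ of 1. Apply Lemma \ref{lem:perturb} with the original time bound $n^A$. For large $A_1$, clipping changes the output by at most $n^{-2}\|\yv\|$, and Theorem \ref{thm:lower} with $J=1$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]~\\
In case (a), put $J=N=n^{d/(2s+d)}$. In both cases we then have
\begin{equation}\label{eq:balance}
N=n\rho(n,J),\qquad J\le N\le\sqrt n,\qquad N^{1+2s'/d}=nJ^{1-2/p},\qquad\tau=\frac NJ\log^2n.
\end{equation}
Let $j_1$ be the largest integer with $m^{j_1d}\le N$. Thus $j_0\le j_1<j_{\max}$, with $j_0=j_1$ in case (b). We ignore the optional last line of the algorithm, which adds one sweep and does not affect the $L^2$ error.

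Write $\|g\|_Q^2=\sum_{x_i\in Q}g(x_i)^2$, and similarly for vectors. Let $u_Q$ be the $L^2(Q)$-projection of $f$ onto the polynomials of degree less than $\bar s$, so that $|u_Q|\le C$ on $Q$. Let $B(Q)=\|f-u_Q\|_Q^2$.

\emph{Step 1: Two approximations.} For the partition into cubes of side $\ell$,
\begin{equation}\label{eq:besov}
\sum_Q\|f-u_Q\|_{L^2(Q)}^p\le C\ell^{ps'}.
\end{equation}
Indeed, let $g_i$ be given by Whitney's estimate for the side $2^{-i}\ell$. Equivalence of norms on polynomials and $p\le2$ give
\[
\|g_{i+1}-g_i\|_{L^2(Q)}\le C(2^{-i}\ell)^{d/2-d/p}\|g_{i+1}-g_i\|_{L^p(Q)}.
\]
Taking the $\ell^p$ norm over $Q$ and summing over $i\ge0$ proves Equation \ref{eq:besov}.

Next, let $D=2\lceil\log n\rceil$. Truncate the exponential series in $k_Q$ at order $D/2$. For $x'\in Q$, this approximates $k_Q(\cdot,x')$ on $Q$ by a polynomial of degree at most $D$. The error is at most $(d/2)^{D/2}/(D/2)!$, which is smaller than any fixed negative power of $n$. In particular, $\K_Q$ is equally close to a matrix of rank at most $(D+1)^d$, and so $\Tr\big((I-e^{-n\K_Q})^2\big)\le\Lambda$.

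\emph{Step 2: A good event.} With probability $1-o(1)$, we have $\|\epv\|\le2\sqrt n$, and the following hold for all levels $j\le j_{\max}$ and all their cubes, of which there are at most $n$.
\begin{itemize}
\item[(i)] $n_Q\le Cn|Q|$, and every polynomial $u$ of degree at most $D$ satisfies
$\|u\|_Q^2\ge cn\|u\|_{L^2(Q)}^2\ge n|Q|\sup_Qu^2/\Lambda$.
\item[(ii)] $\|\epv\|_{\K_Q}^2\le\tau n_Q/4$, and $\|(I-e^{-t\K_Q})\epv\|^2\le\Lambda$ for all $t\le n$.
\item[(iii)] $\sum_{Q\text{ of level }j}B(Q)^{p/2}\le\Lambda(nm^{-2js'})^{p/2}$.
\end{itemize}
For (i), use the tensor Legendre polynomials, orthonormal for the uniform distribution on $Q$. Their squares sum to at most $(D+1)^{2d}$, while $n|Q|\ge m^d\ge(\log n)^{4d}$, so the matrix Chernoff bound applies. For (ii), use that $\Pb(\epv^\top G\epv>C\Tr(G)\log n)\le n^{-2}$ for PSD $G$, and that the second norm increases with $t$. For (iii), combine $\E B(Q)\le Cn\|f-u_Q\|_{L^2(Q)}^2$ and Equation \ref{eq:besov} with the inequalities of Jensen and Markov. From now on, we work on this event.

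During the loops, $\|\rv\|^2$ decreases at speed at least $2\tau$, so they take a total time of at most $n$. By Step 1, at the end of any level, $\fh$ is therefore within $1/n$ of a polynomial of degree at most $D$ on each cube of that level.

Let $\ev=\epv-\rv$ be the vector of errors $\fh(x_i)-f(x_i)$. While the loop trains on $Q$, (ii) gives $\|\epv\|_{\K_Q}\le\|\rv\|_{\K_Q}/2$. Hence
\begin{equation}\label{eq:monotone}
\partial_t\|\ev\|_Q^2=2\epv^\top\K_Q\rv-2\|\rv\|_{\K_Q}^2\le0,
\end{equation}
and the errors outside $Q$ do not change. Let $E(Q)$ be the value of $\|\ev\|_Q^2$ at the end of the level of $Q$. By Equation \ref{eq:monotone}, $\|\ev\|_Q^2\le E(Q)$ at all later times.

\emph{Step 3: A recursion.} Let $\vartheta=m^{-2d-2s'}/4$. We claim that there is a single $\Lambda_1\le(\log n)^C$ such that
\begin{equation}\label{eq:rec}
\begin{aligned}
E(Q)&\le\Lambda_1(B(Q)+1)&&\text{if $Q$ has level $j_0$},\\
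E(Q)&\le\vartheta E(P)+\Lambda_1(B(P)+\tau)&&\text{if $Q$ has a larger level and parent $P$}.
\end{aligned}
\end{equation}
In this step, vectors are restricted to the observations in $Q$, we write $\K=\K_Q$, and $\mathcal H_Q$ is the reproducing kernel Hilbert space of $k_Q$. If $g\in\mathcal H_Q$, then its vector of values is $\bm g=\K^{1/2}\bm c$ for some $\bm c$ with $\|\bm c\|\le\|g\|_{\mathcal H_Q}$.

At level $j_0$, the polynomial $u_Q$ is bounded by $Cm^{\bar s}$ on a cube that contains $Q$ and is $m$ times as wide. Lemma \ref{lem:rkhs} gives a $g$ with $\|g\|_{\mathcal H_Q}\le\Lambda$ and $\|f-g\|_Q\le\sqrt{B(Q)}+1$. With $\bm f$ the vector of values of $f$, the error after time 1 is $-e^{-\K}\bm f+(I-e^{-\K})\epv$. Since $\|e^{-\K}\bm g\|\le\|g\|_{\mathcal H_Q}$, the first bound follows from (ii).

For the second bound, put $b=B(P)+\tau$. At the end of the level of $P$, Step 2 gives a polynomial $u$ of degree at most $D$ with $\|\fh-f-u\|_P^2\le Cb$. By (i),
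\[
\sup_Pu^2\le\Lambda(E(P)+b)/n_Q.
\]
The right-hand side is at most $\Lambda n$. By Lemma \ref{lem:rkhs}, the error on $Q$ before training on $Q$ is thus $\bm g+\bm\beta$, where
\[
\|g\|_{\mathcal H_Q}^2\le\Lambda(E(P)+b)/n_Q,\qquad\|\bm\beta\|^2\le Cb.
\]
Let $t\in[0,n]$ be the time spent on $Q$. Afterwards,
\[
\ev=e^{-t\K}\bm g+\bm v,\qquad\bm v=e^{-t\K}\bm\beta+(I-e^{-t\K})\epv,\qquad\|\bm v\|^2\le\Lambda b.
\]
The stopping rule and (ii) give $\|\ev\|_{\K}\le2\sqrt{\tau n_Q}$. Since $\|\K\|\le n_Q$, it follows that $\|e^{-t\K}\bm g\|_{\K}^2\le\Lambda n_Qb$. Therefore
\[
\|e^{-t\K}\bm g\|^2=\bm c^\top\K^{1/2}e^{-2t\K}\bm g\le\|g\|_{\mathcal H_Q}\|e^{-t\K}\bm g\|_{\K}\le\Lambda\sqrt{(E(P)+b)\,b}.
\]
The inequality between arithmetic and geometric means gives $E(Q)\le\vartheta E(P)+\Lambda b/\vartheta$. As $1/\vartheta\le(\log n)^C$, this proves Equation \ref{eq:rec}.

\emph{Step 4: The in-sample error.} Let $\tau'=2\Lambda_1\tau$ and $F(Q)=\max\{E(Q)-\tau',0\}$. By Equation \ref{eq:rec}, $F(Q)\le\Lambda_1B(Q)$ at level $j_0$, and $F(Q)\le\vartheta F(P)+\Lambda_1B(P)$ at larger levels. Let $Z_j$ be the sum of $F(Q)^{p/2}$ over level $j$. Each cube has $m^d$ children and $m^d\vartheta^{p/2}\le m^{-ps'}/2$, so (iii) gives
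\[
Z_{j+1}\le\tfrac12m^{-ps'}Z_j+\Lambda(nm^{-2js'})^{p/2}.
\]
Summing a geometric series, we obtain
\begin{equation}\label{eq:Z}
Z_j\le\Lambda(nm^{-2js'})^{p/2},\qquad j_0\le j\le j_{\max}.
\end{equation}
Call a cube of level at least $j_1$ \emph{heavy} if $F(Q)>\tau'$. By Equations \ref{eq:balance} and \ref{eq:Z}, the number of heavy cubes is at most
\[
\Lambda\left(nN^{-2s'/d}/\tau\right)^{p/2}\le\Lambda J.
\]

Start from the cubes of level $j_1$ and repeatedly split heavy cubes into their children, without going beyond level $j_{\max}$. The resulting partition $\mathcal P$ has three kinds of cubes.
\begin{itemize}
\item Non-heavy cubes of level $j_1$. In case (a), their errors $E(Q)$ sum to at most $2\tau'N\le\Lambda N$. In case (b), each satisfies
$E(Q)\le\min\{\Lambda_1(B(Q)+1),2\tau'\}\le\Lambda(1+\tau^{1-p/2}B(Q)^{p/2})$.
By (iii), the sum is then at most $\Lambda(N+\tau J)\le\Lambda N$.
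\item Non-heavy cubes of larger levels. They are children of heavy cubes, so there are at most $\Lambda J$ of them. Each has $E(Q)\le2\tau'$.
\item Heavy cubes of level $j_{\max}$. There are at most $\Lambda J$ of them, and $E(Q)=\tau'+F(Q)$. Their values $F(Q)$ sum to at most $Z_{j_{\max}}^{2/p}\le\Lambda$, since $2s'\ge d$ implies $nm^{-2j_{\max}s'}\le m^{2d}$.
\end{itemize}
Thus $\sum_{Q\in\mathcal P}E(Q)\le\Lambda N$. By Equation \ref{eq:monotone}, $\|\ev\|^2\le\Lambda N$ at the end of the loops.

\emph{Step 5: The out-of-sample error and the number of sweeps.} On each cube $Q$ of level $j_{\max}$, the function $\fh-u_Q$ is within $1/n$ of a polynomial of degree at most $D$. Apply (i) to this polynomial and sum over these cubes. With (iii) and Equation \ref{eq:besov}, this gives
\[
\|\fh-f\|_{L^2}^2\le\frac Cn\Big(\|\ev\|^2+\sum_QB(Q)+1\Big)+C\sum_Q\|f-u_Q\|_{L^2(Q)}^2\le\frac{\Lambda N}n=\Lambda\rho(n,J).
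\]

The loop spends positive time on $Q$ only if $\|\ev\|_{\K_Q}^2\ge\tau n_Q/4$, and hence $\|\ev\|_Q^2\ge\tau/4$, at the start of its level. At each level, this happens for at most $\Lambda N/\tau\le\Lambda J$ cubes strictly contained in members of $\mathcal P$. All other cubes of level larger than $j_1$ are children of heavy cubes. Levels in $(j_0,j_1]$ occur only in case (a), and contain at most $2N=2J$ cubes. There are $O(\log n)$ levels, so the number of sweeps is at most $\Lambda J$.
\end{proof}

\begin{lemma}\label{lem:rkhs}
Let $Q\subset P$ be axis-parallel cubes, where $P$ is $m$ times as wide as $Q$. Let $u$ be a polynomial of degree at most $D=2\lceil\log n\rceil$ with $|u|\le U$ on $P$. Then there is a $g\in\mathcal H_Q$ with $\|g\|_{\mathcal H_Q}\le CU(\log n)^d$ and $|g-u|\le U/n^2$ on $Q$.
\end{lemma}
\begin{proof}
Choose coordinates in which $Q=[0,1]^d$, and let $R=\log n$. Markov's inequality for polynomials gives $|\partial^\beta u(0)|\le U(2D^2/m)^{|\beta|}\le UR^{-|\beta|}$ for every multi-index $\beta$. By Taylor expansion,
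\[
|\partial^\beta u(z)|\le UR^{-|\beta|}e^{\|z\|_1/R}\qquad\text{for all }z\in\R^d.
\]
With $\Delta$ the Laplacian, the polynomial $v=\sum_{i\ge0}(-\Delta/2)^iu/i!$ therefore satisfies $|v(z)|\le CUe^{\|z\|_1/R}$. Gaussian convolution acts on polynomials as $e^{\Delta/2}$, so
\[
u(x)=(2\pi)^{-d/2}\int v(z)\,e^{-\|x-z\|^2/2}\,dz.
\]
Let $g$ be the same integral over $\|z\|\le R$. Each function $e^{-\|\cdot-z\|^2/2}$, restricted to $Q$, has norm at most 1 in $\mathcal H_Q$. Hence $\|g\|_{\mathcal H_Q}\le CUR^d$. For $x\in Q$, the omitted part of the integral is at most $CUe^{-R^2/4}\le U/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barron}]~\\
Let $\kappa=\lceil1024J\zeta_n\rceil$, and let $N$ be the largest multiple of $\kappa$ with $\kappa N^{1+2/d}\le c_0n$. Such a positive multiple exists since $\alpha<d/(2d+2)$, and $N$ is of order $(n/\kappa)^{d/(d+2)}$.

Take $N$ of the orthonormal functions $\sqrt2\cos(2\pi j^\top x)$, $j\in\{1,\dots,\lceil N^{1/d}\rceil\}^d$. The rows of $\Psi$ have squared norm at most $2N$, and $\E\Psi^\top\Psi\preceq CnI$. By the matrix Chernoff bound, $\|\Psi\|^2\le bn$ with probability $1-o(1)$, for a constant $b\ge1$. Each function $f_\theta$ of Lemma \ref{lem:list} satisfies
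\[
\int(1+\|\omega\|)\,d|F|(\omega)\le C\kappa\sqrt{\frac N{n\kappa}}\,N^{1/d}\le C\sqrt{c_0},
\]
so it belongs to Barron's class if $c_0$ is small. The last paragraph of the proof of Theorem \ref{thm:lower} now applies unchanged. It gives a fixed target for which, with probability $1-o(1)$,
\[
\|\fh-f\|_{L^2}^2\ge\frac{cN}n\ge c\,n^{-2/(d+2)}\kappa^{-d/(d+2)}.\qedhere
\]
\end{proof}

\end{document}
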